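# Limits of data replication in distributed Gaussian signal detection with 1-bit communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider signal detection in the $d$-dimensional normal-means model when $n$ observations are stored on $m$ machines that each send one bit. Every observation is stored at most $r$ times, and every machine holds at most $rn/m$ observations. For disjoint samples the squared detection threshold is known to be of order $\min\{\sqrt{dm},d\}/n$. We prove that storing the data twice, in any pattern, lowers it by at most a factor of order $\log^3(2m)$, and by at most a constant factor if $m\log^6(2m)\le d$. The same holds for every fixed $r$ if any two machines have at most one block of data in common. If messages are lost independently with a fixed positive probability, then for every fixed $r$ and every pattern the gain is at most a constant factor.

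## 1 Introduction

Data that are spread over several locations are often not split into disjoint parts. Distributed file systems keep a small number of copies of every record [9], distributed learning algorithms replicate data to cope with machines that fail to respond [15], and the studies combined in a meta-analysis may have subjects in common [11]. The local samples are then dependent, even when the parameter is given. Such dependence is a known source of difficulty in decentralized detection, already for two sensors and simple hypotheses [16].

The minimax theory of inference under communication constraints has been developed for disjoint samples. For estimation we refer to [17, 7, 5]. For testing, the basic problem is to decide from $n$ independent $N_d(\mu,I_d)$ observations whether $\mu=0$ or $\|\mu\|\ge\rho$. With all data in one place, this requires $\rho^2$ to be of order $\sqrt d/n$. Szabó, Vuursteen and van Zanten [13] divide the observations evenly over $m$ machines, which share a public coin and send one bit each. They show that the detection threshold becomes
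$$
\rho^2\asymp\frac{\min\{\sqrt{dm},\,d\}}{n}, \tag{1}
$$
with an elbow at $m=d$. The case $m=n$ was studied independently in [1]. Sharp rates for $b$-bit messages, with and without a public coin, are derived in [14]. Tests that use a short coin, or machines with unequal resources, are constructed in [8]. In all these papers each observation is seen by one machine.

In this paper we ask how far (1) can be improved by storing each observation on up to $r$ machines. One may expect little gain when $r$ is small, but the existing lower bounds do not show this. They use that the local samples are independent given $\mu$, and with overlap two messages that are individually useless can be jointly informative. In other problems two copies allow unexpectedly short messages. For instance, if every edge of a graph is known to both its endpoints, then polylogarithmically many bits per vertex determine whether the graph is connected, because contributions of shared edges can be made to cancel [2]. Lower bounds for players with shared inputs have been obtained for certain graph problems [4] and for the exact computation of the majority function [10]. We are not aware of one for the present problem.

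We prove two such bounds. The first concerns reliable one-bit messages, as in [13]. If every observation is stored at most twice and every machine holds at most $2n/m$ observations, then detection requires
$$
\rho^2\gtrsim\frac1n\min\Big\{\sqrt{dm},\ \frac{d}{\log^3(2m)}\Big\},
$$
however the copies are placed. So both regimes of (1) persist, the second up to a logarithmic factor. The bound extends to every fixed $r$, at the cost of a further factor equal to the number of data blocks that two machines may have in common.

The second bound concerns the situation for which replication is designed, in which messages are lost independently with a fixed positive probability. In that case (1) cannot be improved by more than a constant, for every fixed $r$ and every placement with at most $rn/m$ observations per machine. Both bounds hold for all $m$ and $d$. In particular, they cover the range where the total number of transmitted bits far exceeds the dimension.

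The proofs proceed as follows. We first bound the Laplacian of the power function of a test in terms of the trace of the Fisher information of the messages. For disjoint samples this trace is a sum over the machines. Our main step is to show that, in the cases above, overlap cannot make it much larger than the bound for disjoint samples. For reliable messages we decompose the score into a part that the central machine cannot see, a part of small variance, and one term for each machine. The last terms are controlled using the fact that a message takes only two values.

Several ingredients have precedents. Fisher information is used for distributed estimation in [5], and the corresponding matrices enter the testing bounds of [14]. Isolating two independent groups of inputs is a familiar device in complexity theory, see e.g. [3]. Lemma 5 below is an elementary relative of Bourgain's theorem [6] that Boolean functions far from juntas have heavy Fourier tails.

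Section 2 describes the model. Section 3 states the lower bounds, derives them from three lemmas, and gives the corresponding upper bound, which is proved in Section 4. The lemmas are proved in Sections 5 and 6.

## 2 Problem setting and notation

The observations are
$$
X_i=\mu+Z_i,\qquad i=1,\dots,n,
$$
where $\mu\in\mathbb R^d$ and the $Z_i$ are independent $N_d(0,I_d)$ vectors. Machine $j\in\{1,\dots,m\}$ stores the observations with indices in a set $\mathcal I_j$. We write $A_i=\{j:i\in\mathcal I_j\}$ for the set of machines that store $X_i$. These sets are fixed and known to all parties. We say that they form an *$r$-placement* if
$$
1\le|A_i|\le r\quad\text{for all }i,\qquad|\mathcal I_j|\le s:=\frac{rn}{m}\quad\text{for all }j.
$$
For $r=1$ this is the model of [13].

The observations that have the same set $A_i=e$ form a *block*, which we identify with the set of machines $e$. Let $D$ be the largest number of blocks on one machine. Let $K$ be the smallest positive integer such that any two machines have at most $K$ blocks in common. Then $D\le Km$. If $r\le2$, the only block that machines $j$ and $l$ can share is $\{j,l\}$, so that $K=1$ for every placement.

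Machine $j$ computes a message $T^{(j)}\in\{0,1\}^b$. This may be any function of the individual observations it stores, its own random numbers, and a public coin $U$ that is independent of the data. Each message is lost with probability $\delta\in[0,1)$, independently of everything else. The central machine receives $Y=(Y^{(1)},\dots,Y^{(m)})$, where $Y^{(j)}$ is either $T^{(j)}$ or a symbol indicating the loss. From $Y$ and $U$ it computes a test $T\in\{0,1\}$ for
$$
H_0:\mu=0\qquad\text{against}\qquad H_\rho:\|\mu\|\ge\rho .
$$
We denote the class of these tests by $\mathcal T(b,\delta)$. The risk of a test is
$$
\mathcal R(H_\rho,T)=P_0(T=1)+\sup_{\|\mu\|\ge\rho}P_\mu(T=0).
$$

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf T=(T^{(1)},\dots,T^{(m)})$. The relations $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors. The symbol $C_r$ stands for a constant that depends only on $r$ and may change from line to line.

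A square integrable, possibly vector-valued function $g$ of independent variables $(x_e)_{e\in\mathcal E}$ has a Hoeffding decomposition $g=\sum_{F\subseteq\mathcal E}g_F$, see [12, Section 8.3]. The term $g_F$ depends only on the variables in $F$ and has mean zero in each of them. The terms are orthogonal, and integrating out a set of variables deletes exactly the terms that involve one of them. The *weight of $g$ above level $t$* is $\sum_{|F|>t}E\|g_F\|^2$. It equals the squared $L_2$-distance from $g$ to the space of sums of functions of at most $t$ variables.

## 3 Main results

### 3.1 Lower bounds for the detection threshold

Our first theorem concerns reliable one-bit messages.

**Theorem 1.** *For every $r$-placement and every $T\in\mathcal T(1,0)$,*
$$
\mathcal R(H_\rho,T)\ge1-n\rho^2\Big(\frac{r}{\sqrt{dm}}+\frac{C_rK\log^3(2D)}{d}\Big).
$$
*In particular, there is a universal constant $c>0$ with the following property. For every $2$-placement and $\alpha\in(0,1)$, we have $\inf_{T\in\mathcal T(1,0)}\mathcal R(H_\rho,T)>\alpha$ whenever*
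$$
\rho^2<\frac{c(1-\alpha)}{n}\min\Big\{\sqrt{dm},\ \frac{d}{\log^3(2m)}\Big\}.
$$

If messages can be lost, neither $K$ nor the logarithm is needed, and the messages may be longer.

**Theorem 2.** *Let $\delta\in(0,1)$ and $b\ge1$. For every $r$-placement and every $T\in\mathcal T(b,\delta)$,*
$$
\mathcal R(H_\rho,T)\ge1-n\rho^2\Big(\frac{r}{\sqrt{dm}}+\frac{4^r\sqrt{rb}}{\delta^{r/2}\,d}\Big).
$$

Both theorems are obtained by bounding a single quantity. Take $N\subseteq\{1,\dots,n\}$ and let each $T^{(j)}$ be a deterministic $b$-bit function of $(Z_i:i\in\mathcal I_j\cap N)$. Define
$$
\mathcal J=\sup\,E\Big\|E\Big[\sum_{i\in N}Z_i\,\Big|\,Y\Big]\Big\|^2,
$$
where the supremum is over all such sets and functions. Since $\sum_{i\in N}Z_i$ is the score of the observations in $N$, this is the largest possible trace of the Fisher information about $\mu$ in the received messages. The first lemma, proved in Section 5.1, relates it to the testing problem.

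**Lemma 1.** *For every $r$-placement and every $T\in\mathcal T(b,\delta)$,*
$$
\mathcal R(H_\rho,T)\ge1-\frac{\rho^2}{4d}\Big(s\sqrt{2dm}+4^r\sqrt{n\mathcal J}\Big).
$$

The first term in the parentheses accounts for pairs of observations that meet on some machine. The second accounts for the pairs that can only be compared through the messages.

For disjoint samples Fisher information is additive, and Lemma 6 below gives $\mathcal J\le2nb$. Lemma 1 then recovers the public coin lower bounds of [13, 14] for $b\le d$. For overlapping samples, Lemma 6 applied to all $mb$ bits at once only gives $\mathcal J\le2nmb$. Our task is to remove the factor $m$.

This cannot be done by examining the messages one at a time. Suppose that two machines both store $X_1$ and $X_2$, and let $B$ indicate whether the first coordinate of $X_1-X_2$ is positive. One machine sends $B$. The other sends the sum modulo $2$ of $B$ and the outcome of a test based on its remaining observations. Each message is a fair coin flip for every $\mu$, yet the pair reveals the outcome of the test. Hence additivity of Fisher information fails, and so does the tensorization inequality of [13, Lemma 2]. The next two lemmas take their place.

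**Lemma 2.** *If $b=1$ and $\delta=0$, then $\mathcal J\le C_rK^2\,ms\,\log^6(2D)$.*

**Lemma 3.** *If $\delta\in(0,1)$, then $\mathcal J\le2\delta^{-r}msb$.*

Lemma 2 is the main technical result of the paper and is proved in Section 5.2. Lemma 3 is proved in Section 5.3. Inserting these bounds in Lemma 1 and using $ms=rn$ gives the two risk bounds. The last assertion of Theorem 1 follows because $K=1$ and $D\le m$ when $r=2$.

### 3.2 Tests attaining the lower bounds

Up to the logarithm and factors depending on $r$, $K$ and $\delta$, the lower bounds are attained by discarding the copies and applying the tests of [13, 14].

**Theorem 3.** *Let $\alpha\in(0,1)$ and $1\le b\le d$. Suppose that $\delta=0$, or that $\delta\le1/2$ and $m\ge16r\log(2/\alpha)$. There is a constant $C(\alpha)$, depending only on $\alpha$, such that for every $r$-placement and*
$$
\rho^2\ge C(\alpha)\,\frac rn\min\Big\{\sqrt{dm},\ \frac d{\sqrt b}\Big\}
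$$
*some $T\in\mathcal T(b,\delta)$ has $\mathcal R(H_\rho,T)\le\alpha$.*

Consider fixed $r$ and $\alpha$. For reliable one-bit messages and bounded $K$, Theorems 1 and 3 determine the threshold up to the factor $\log^3(2D)$. They determine it up to constants if $m\log^6(2D)\le d$. For fixed $\delta\in(0,1/2]$, $b\le d$ and $m$ as in Theorem 3, the threshold is determined up to constants for all $r$-placements.

Some dependence on $r$ is unavoidable. If the machines form groups of size $r\le d$ with identical data, they act as $m/r$ machines sending $r$ bits each. By [14] this improves (1) by a factor of order $\sqrt r$. Our constants grow exponentially with $r$, and we do not determine the true dependence. We also leave open whether the factors $K$ and $\log^3(2D)$ in Theorem 1 are necessary, and whether that theorem extends to longer messages.

## 4 Proof of Theorem 3

We use the following result, which is Theorem 2 of [13] for $b=1$ and Theorem 3.2 of [14] for $b\le d$. If $k$ machines hold disjoint samples of size $\ell$, then there is a public coin test with risk at most $\alpha/2$ whenever
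$$
\rho^2\ge C'(\alpha)\,\frac{\min\{\sqrt{dk},\,d/\sqrt b\}}{k\ell}. \tag{2}
$$
In the tests constructed there, all machines whose messages are used apply the same local rule.

Assign each observation to one of the machines that store it. The machines that are assigned fewer than $n/(2m)$ observations account for at most half of the data. Every other machine is assigned at most $s$ observations. So we can select $m'=\lceil m/(2r)\rceil$ machines with disjoint samples of size $\ell=\lceil n/(2m)\rceil$.

Put $k=\lceil m'/4\rceil$. All selected machines apply the local rule of the test for $k$ machines. The central machine uses the $k$ received messages with the smallest indices, and accepts $H_0$ if fewer than $k$ arrive. The latter cannot happen if $\delta=0$. Otherwise, by Hoeffding's inequality, it has probability at most $\exp(-m'/8)\le\alpha/2$. Since $k\le m$ and $k\ell\ge n/(16r)$, condition (2) holds if $C(\alpha)=16C'(\alpha)$. ∎

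## 5 Lemmas for Theorems 1 and 2

### 5.1 Proof of Lemma 1

The power function $\phi(\mu)=P_\mu(T=1)$ is smooth. Differentiating the Gaussian likelihood twice shows that its Laplacian is
$$
\Delta\phi(\mu)=E_\mu\Big[T\Big(\Big\|\sum_{i=1}^nZ_i\Big\|^2-nd\Big)\Big].
$$
We show that for all $\mu$,
$$
\Delta\phi(\mu)\le M:=\tfrac12\big(s\sqrt{2dm}+4^r\sqrt{n\mathcal J}\big). \tag{3}
$$
Then $\phi(\mu)-M\|\mu\|^2/(2d)$ is superharmonic. The average of $\phi$ over the sphere $\|\mu\|=\rho$ is therefore at most $\phi(0)+M\rho^2/(2d)$, which proves the lemma.

To prove (3), fix $\mu$ and condition on the public coin and the private random numbers. Each message is then a deterministic function of the noise vectors on its machine, and $T$ is a function of $Y$. We use twice that $E[TH]\le\frac12(EH^2)^{1/2}$ for centered $H$. Write $\|\sum_iZ_i\|^2-nd=H'+H''$, where
$$
H'=\sum_{i,k:\,A_i\cap A_k\ne\emptyset}\big(\langle Z_i,Z_k\rangle-d\,1\{i=k\}\big),\qquad
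H''=\sum_{i,k:\,A_i\cap A_k=\emptyset}\langle Z_i,Z_k\rangle .
$$
The variance of $H'$ is $2d$ times the number of ordered pairs in the first sum. This number is at most $\sum_j|\mathcal I_j|^2\le ms^2$. Hence $E[TH']\le\frac12s\sqrt{2dm}$.

For $H''$, give each machine an independent, uniformly distributed sign, and retain each index $i$ independently with probability $2^{|A_i|-r}$. Let $N_+$ be the set of retained indices all of whose machines have sign $+$, and define $N_-$ likewise. Put $S_\pm=\sum_{i\in N_\pm}Z_i$. The event $\{i\in N_+,\,k\in N_-\}$ has probability $4^{-r}$ if $A_i\cap A_k=\emptyset$, and is impossible otherwise. So $H''$ is $4^r$ times the average of $\langle S_+,S_-\rangle$ over these choices.

Fix the choices and condition on the $Z_i$ with $i\notin N_+\cup N_-$. Let $Y_\pm$ be what is received from the machines with sign $\pm$. The pairs $(S_+,Y_+)$ and $(S_-,Y_-)$ are now independent. Let $\hat S_\pm=E[S_\pm\mid Y_\pm]$, and let $J_\pm$ be the covariance matrix of this centered vector. Then
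$$
E[T\langle S_+,S_-\rangle]=E[T\langle\hat S_+,\hat S_-\rangle]\le\tfrac12\sqrt{\operatorname{tr}(J_+J_-)}\le\tfrac12\sqrt{n\mathcal J},
$$
because $J_-\preceq nI_d$ and $\operatorname{tr}J_+\le\mathcal J$. This proves (3). ∎

### 5.2 Proof of Lemma 2

We first treat families of blocks with small intersections. For a block $e$, let $x_e$ be the collection of its noise vectors and let $\xi_e$ be their sum. Recall that $e$ is also a set of at most $r$ machines.

**Lemma 4.** *Let $\mathcal E$ be a family of blocks, any two of which have at most one machine in common. Suppose that each machine belongs to at most $L$ of these blocks and that each block has at most $w$ observations. If every $T^{(j)}\in\{0,1\}$ is a function of $(x_e:j\in e\in\mathcal E)$, then*
$$
E\Big\|E\Big[\sum_{e\in\mathcal E}\xi_e\,\Big|\,\mathbf T\Big]\Big\|^2\le C_r\,mLw\log^4(2L).
$$

*Proof.* By duality it suffices to show, for every $\mathbb R^d$-valued $g=g(\mathbf T)$ with $E\|g\|^2=1$, that
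$$
\sum_eE\langle g,\xi_e\rangle\le C_r\sqrt{mLw}\,\log^2(2L). \tag{4}
$$

**Step 1: a decomposition of the score.** Let $x_{-e}=(x_f)_{f\ne e}$ and define
$$
\hat\xi_e=E[\xi_e\mid\mathbf T,x_{-e}],\qquad\chi_e=\xi_e-\hat\xi_e .
$$
Given $x_{-e}$, only the $|e|$ messages of the machines in $e$ can vary. So $\hat\xi_e$ depends only on the blocks that intersect $e$, and it has mean zero in $x_e$. By Lemma 6,
$$
E\|\hat\xi_e\|^2\le2w|e|,\qquad E\big[\exp\big(\|\hat\xi_e\|^2/(2w)\big)\,\big|\,x_{-e}\big]\le2^r. \tag{5}
$$
For $j\in e$, let $E_{j,e}$ denote integration over all $x_f$ with $j\in f$ and $f\ne e$. Put
$$
\zeta_{j,e}=E_{j,e}\chi_e=\xi_e-E_{j,e}\hat\xi_e,\qquad
\nu_e=\sum_{j\in e}E_{j,e}\hat\xi_e-(|e|-1)\hat\xi_e .
$$
Adding up these definitions gives
$$
\xi_e=-(|e|-1)\chi_e+\nu_e+\sum_{j\in e}\zeta_{j,e}. \tag{6}
$$
Since $g$ is a function of $\mathbf T$, we have $E\langle g,\chi_e\rangle=0$. It remains to bound the contributions of the other two terms to (4).

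**Step 2: the $\nu_e$ are almost orthogonal.** The Hoeffding component $(\hat\xi_e)_F$ vanishes unless $e\in F$ and every block in $F$ intersects $e$. Moreover,
$$
(\nu_e)_F=(1-\beta_e(F))\,(\hat\xi_e)_F,
$$
where $\beta_e(F)$ is the number of machines in $e$ that belong to another block in $F$. In particular, $E\|\nu_e\|^2\le r^2E\|\hat\xi_e\|^2$.

Fix $F$ and let $\mathcal A=\{e:(\nu_e)_F\ne0\}$. Suppose that some machine $j$ belongs to more than $r$ blocks in $\mathcal A$. These blocks are disjoint apart from $j$. Every block in $F$ intersects all of them and has at most $r$ machines, so it contains $j$. But then $\beta_e(F)=1$ for all $e\in F$, which contradicts the definition of $\mathcal A$.

Thus every machine belongs to at most $r$ blocks in $\mathcal A$. As these blocks intersect pairwise, $|\mathcal A|\le r^2$. We apply the Cauchy–Schwarz inequality for each $F$, and then use (5) and $\sum_e|e|\le mL$. This gives
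$$
E\Big\|\sum_e\nu_e\Big\|^2\le r^2\sum_eE\|\nu_e\|^2\le2r^4mLw .
$$
So the $\nu_e$ contribute at most $r^2\sqrt{2mLw}$ to (4).

**Step 3: reduction to two-valued functions.** Let $Q$ be a random set that contains each machine with probability $1/2$, independently of the other machines and of the data. For a given value of $Q$, let $g^Q$ be obtained from $g$ by integrating out all blocks that are disjoint from $Q$, and let
$$
\mathcal E_j=\{e\in\mathcal E:j\in e\subseteq Q\}.
$$
If $e\in\mathcal E_j$, then $\zeta_{j,e}$ depends only on blocks that intersect $Q$. It therefore has the same expected inner product with $g^Q$ as with $g$. Since $P(e\subseteq Q)=2^{-|e|}$,
$$
\sum_e\sum_{j\in e}E\langle g,\zeta_{j,e}\rangle=\sum_{j=1}^mE\Big\langle g^Q,\sum_{e\in\mathcal E_j}2^{|e|}\zeta_{j,e}\Big\rangle . \tag{7}
$$
From here on, unconditional expectations include $Q$.

Let $\mathcal H_j$ be the $\sigma$-field generated by $Q$, the $x_f$ with $f\notin\mathcal E_j$, and the messages $T^{(l)}$ with $l\ne j$. Conditionally on $\mathcal H_j$ the following three properties hold.

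(a) *The variables $x_e$, $e\in\mathcal E_j$, are independent.* Indeed, a machine $l\ne j$ belongs to at most one block that contains $j$. Once the blocks outside $\mathcal E_j$ are fixed, we therefore condition each $x_e$ separately, on the value of $h_e=(T^{(l)}:l\in e\setminus\{j\})$. We write $p_e$ for the probability of the observed value of $h_e$, given $Q$ and the blocks outside $\mathcal E_j$.

(b) *We have $g^Q=G_j^0+T^{(j)}G_j$ with $\mathcal H_j$-measurable vectors $G_j^0$ and $G_j$.* The blocks that were integrated out affect only the machines outside $Q$, and these machines hold no block contained in $Q$. So $g^Q$ is a function of the messages of the machines in $Q$ and of the blocks not contained in $Q$. All of these except $T^{(j)}$ are $\mathcal H_j$-measurable.

(c) *For every unit vector $u$, every $e\in\mathcal E_j$ and every $\theta\in\mathbb R$,*
$$
E\big[\exp\big(\theta\,2^{|e|}\langle u,\zeta_{j,e}\rangle\big)\,\big|\,\mathcal H_j\big]\le\exp(v_j\theta^2/2),
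$$
*where $v_j=32\cdot4^rw\lambda_j$ and $\lambda_j=r+\max_{e\in\mathcal E_j}\log(1/p_e)$.* An empty maximum is taken to be zero.

To verify (c), note that neither $\zeta_{j,e}$ nor $h_e$ depends on the other blocks that contain $j$. For fixed $x_{-e}$, the function $\chi_e$ of $x_e$ is orthogonal to all functions of $h_e$. Applying $E_{j,e}$ shows that the same is true of $\zeta_{j,e}$, so $E[\zeta_{j,e}\mid\mathcal H_j]=0$. Next, by Jensen's inequality, the Cauchy–Schwarz inequality and (5),
$$
\int\exp\Big(\frac{\langle u,\zeta_{j,e}\rangle^2}{16w}\Big)dP(x_e)
\le E_{j,e}\int\exp\Big(\frac{\langle u,\xi_e\rangle^2+\|\hat\xi_e\|^2}{8w}\Big)dP(x_e)
\le\big(\sqrt2\cdot2^{r/2}\big)^{1/2}\le\exp(r).
$$
Conditioning on $h_e$ multiplies this bound by at most $1/p_e$. Now (c) follows from Lemma 7.

Since $h_e$ takes at most $2^r$ values, $1/p_e$ has mean at most $2^r$ for each value of $Q$. By Jensen's inequality $E\lambda_j\le r+\log(2^rL)$, and hence
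$$
\sum_jEv_j\le C_r\,mw\log(2L). \tag{8}
$$

Put $t=\lceil r2^{r+1}\log(2L)\rceil$. Let $V_j$ be the variance of $T^{(j)}$ and $W_j$ its weight above level $t$, both under the conditional product distribution in (a). We apply Lemma 5 conditionally on $\mathcal H_j$, with $f=T^{(j)}$ and $z_e=2^{|e|}\langle u,\zeta_{j,e}\rangle$, where $u$ is the direction of $G_j$. By the Cauchy–Schwarz inequality, (7) is then at most
$$
\Big(13\log(8L)\sum_jEv_j\Big)^{1/2}\Big(t^2\sum_jE\big[\|G_j\|^2V_j\big]+tL\sum_jE\big[\|G_j\|^2W_j\big]\Big)^{1/2}. \tag{9}
$$

**Step 4: summing over the machines.** We show that
$$
\sum_jE\big[\|G_j\|^2V_j\big]\le r^22^rL,\qquad\sum_jE\big[\|G_j\|^2W_j\big]\le r^22^r. \tag{10}
$$
Say that $Q$ *covers* $F$ if it intersects every block in $F$. Then $g^Q$ is the sum of the $g_F$ over the families covered by $Q$. Let $\deg_j(F)$ be the number of blocks in $F$ that contain $j$.

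By (b), $\|G_j\|^2W_j$ is the squared conditional distance from $g^Q$ to the sums of functions of at most $t$ of the variables $x_e$, $e\in\mathcal E_j$. The terms of $g^Q$ with $\deg_j(F)\le t$ form one such sum. Comparing with it and taking expectations gives
$$
\sum_jE\big[\|G_j\|^2W_j\big]\le\sum_FE\|g_F\|^2\;P(Q\text{ covers }F)\;\#\{j:\deg_j(F)>t\}.
$$
The same inequality holds for $V_j$, with $t$ replaced by $0$.

Fix $F$ and let $a$ be the largest number of pairwise disjoint blocks in $F$. Then
$$
P(Q\text{ covers }F)\le(1-2^{-r})^a\le\gamma^2,\qquad\gamma:=\exp(-2^{-r-1}a),
$$
and $a\gamma\le2^r$. The union $\mathcal C$ of $a$ disjoint blocks in $F$ has at most $ra$ machines, and by maximality it intersects every block in $F$. So $|F|\le raL$, and at most $r^2aL$ machines have $\deg_j(F)>0$. Since $\sum_FE\|g_F\|^2=1$, this gives the first bound in (10).

For the second bound, note that a machine outside $\mathcal C$ shares at most one block with each machine in $\mathcal C$. It therefore has $\deg_j(F)\le ra$. We distinguish two cases.

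- If $ra\le t$, only machines in $\mathcal C$ can have $\deg_j(F)>t$, and $ra\gamma^2\le r2^r$.
- If $ra>t$, then $\gamma\le1/(2L)$, and $r^2aL\gamma^2\le r^22^r$.

This proves (10). By (8) and (10), the expression (9) is at most $C_r\sqrt{mLw}\log^2(2L)$. Together with (6) and Step 2, this gives (4). ∎

*Proof of Lemma 2.* Fix a set $N$ and messages as in the definition of $\mathcal J$, and discard the observations outside $N$. Each block has two or more machines in common with at most $\binom r2(K-1)$ other blocks. A greedy colouring therefore partitions the blocks into at most $r^2K$ families, in each of which two blocks share at most one machine.

Let $q=\lceil\log_2D\rceil$, and split each family into $q+1$ classes according to the number of observations in a block. For $0\le k<q$, class $k$ consists of the blocks for which this number is in $(s2^{-k-1},s2^{-k}]$. Class $q$ consists of the remaining blocks. A machine holds at most $s$ observations and at most $D$ blocks. So class $k$ satisfies the assumptions of Lemma 4 with $w=s2^{-k}$ and $L=2^{k+1}\le4D$.

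Let $S$ be the sum of the noise vectors in one class. Conditioning in addition on the noise outside this class can only increase $E\|E[S\mid\mathbf T]\|^2$. Given that noise, Lemma 4 applies and yields the bound $C_r\,ms\log^4(2D)$. The triangle inequality in $L_2$, applied to the at most $r^2K(q+1)$ classes, completes the proof. ∎

### 5.3 Proof of Lemma 3

Fix a set $N$ and messages as in the definition of $\mathcal J$. All sums below run over $N$. Define
$$
\omega_i=\delta^{-|A_i|}\,1\{\text{the messages of all machines in }A_i\text{ are lost}\}.
$$
These variables are independent of the data and have mean one. Their covariance matrix $\Gamma$ has entries $\Gamma_{ik}=\delta^{-|A_i\cap A_k|}-1$. By convexity, $0\le\Gamma_{ik}\le\delta^{-r}|A_i\cap A_k|/r$. Moreover, $\sum_k|A_i\cap A_k|\le\sum_{j\in A_i}|\mathcal I_j|\le rs$. So the row sums of $\Gamma$, and hence its eigenvalues, are at most $\delta^{-r}s$.

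Let $g=g(Y)$ satisfy $E\|g\|^2=1$. If $\omega_i\ne0$, then $Y$ does not depend on $Z_i$. Hence $E[\omega_i\langle g,Z_i\rangle]=0$. Put $\hat Z_i=E[Z_i\mid\mathbf T]$, where $\mathbf T$ includes the lost messages. Since $g$ and $\omega_i$ are functions of $\mathbf T$ and the pattern of losses,
$$
\sum_iE\langle g,Z_i\rangle=E\Big\langle g,\sum_i(1-\omega_i)\hat Z_i\Big\rangle
\le\Big(E\sum_{i,k}\Gamma_{ik}\langle\hat Z_i,\hat Z_k\rangle\Big)^{1/2}
\le\Big(\delta^{-r}s\sum_iE\|\hat Z_i\|^2\Big)^{1/2}.
$$
Lemma 6, applied to the concatenation of all the $Z_i$, gives $\sum_iE\|\hat Z_i\|^2\le2mb$. Taking the supremum over $g$ proves the lemma. ∎

## 6 Additional technical lemmas

The first lemma says that a two-valued function cannot be strongly correlated with a long sum unless it has appreciable weight at high levels. The restriction to one bit in Theorem 1 comes from this lemma.

**Lemma 5.** *Let $f$ be a $\{0,1\}$-valued function of at most $L$ independent variables $x_e$. Let $V$ be its variance and $W$ its weight above level $t\ge1$. Suppose that the functions $z_e=z_e(x_e)$ satisfy $E\exp(\theta z_e)\le\exp(v\theta^2/2)$ for all $\theta\in\mathbb R$. Then*
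$$
\Big(E\Big[f\sum_ez_e\Big]\Big)^2\le13\,v\log(8L)\,\big(t^2V+tLW\big).
$$

*Proof.* The assumption implies that the $z_e$ are centered, so we may assume that $V>0$ and $v>0$. By adding dummy variables we may also assume that there are exactly $L$ variables. Put $k=\max\{1,\lceil LW/(tV)\rceil\}$, which is at most $L$ because $W\le V$. Let $B$ be a uniformly chosen set of $k$ indices, and define
$$
z_B=\sum_{e\in B}z_e,\qquad R=f-E[f\mid B,(x_e)_{e\notin B}].
$$
Then $E[Rz_B]=(k/L)\,E[f\sum_ez_e]$. Since $f$ takes values in $\{0,1\}$, we have $|R|\le1$ and $E|R|=2ER^2$. By the Hoeffding decomposition and the choice of $k$,
$$
ER^2=\sum_FP(F\cap B\ne\emptyset)\,Ef_F^2\le\frac{tkV}{L}+W\le\frac{2tkV}{L}.
$$
Let $y=\sqrt{2kv\log(2L/V)}$. Integrating the tail bound $P(|z_B|>x)\le2\exp(-x^2/(2kv))$ over $x>y$ gives
$$
E(|z_B|-y)_+\le\frac{2kv}{y}\exp\Big(-\frac{y^2}{2kv}\Big)=\frac{kvV}{yL}\le\frac{yV}{L}.
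$$
It follows that
$$
\Big|E\Big[f\sum_ez_e\Big]\Big|\le\frac Lk\big(y\,E|R|+E(|z_B|-y)_+\big)\le5tVy .
$$
The square of the right-hand side is $50v\cdot t^2Vk\cdot V\log(2L/V)$. Finally, $t^2Vk\le t^2V+tLW$, and $V\log(2L/V)\le\frac14\log(8L)$ because $V\le1/4$. ∎

The last two lemmas are standard.

**Lemma 6.** *Let $\xi$ be a centered Gaussian vector with covariance matrix at most $w$ times the identity. Let $\tau$ be a random variable with at most $k$ values, and let $\hat\xi=E[\xi\mid\tau]$. Then $E\exp(\|\hat\xi\|^2/(2w))\le k$ and $E\|\hat\xi\|^2\le2w\log k$.*

*Proof.* Let $a$ be the conditional mean of $\xi$ given an event of probability $p>0$. By Jensen's inequality,
$$
\exp(\|a\|^2/w)\le p^{-1}E\exp(\langle a,\xi\rangle/w)\le p^{-1}\exp(\|a\|^2/(2w)).
$$
So $p\exp(\|a\|^2/(2w))\le1$. Summing over the values of $\tau$ gives the first claim. The second follows from it by Jensen's inequality. ∎

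**Lemma 7.** *If $Ez=0$ and $E\exp(z^2/\sigma^2)\le\exp(\lambda)$ for some $\lambda\ge1$, then $E\exp(\theta z)\le\exp(\lambda\sigma^2\theta^2)$ for all $\theta\in\mathbb R$.*

*Proof.* If $|\theta|\sigma\le1$, use $\exp(x)\le x+\exp(x^2)$ and Jensen's inequality. Otherwise use $\theta z\le(\theta^2\sigma^2+z^2/\sigma^2)/2$, which gives the bound $\exp(\theta^2\sigma^2/2+\lambda/2)\le\exp(\lambda\sigma^2\theta^2)$. ∎
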